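# The complexity of the degree for generalized variational inequalities and applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that computing the degree is GapP-complete for generalized variational inequalities on boxes whose multifunction is an affine map plus sign terms. Hardness already holds for homogeneous linear complementarity problems with a unique solution, even when they are symmetric, sparse and well conditioned. For homogeneous problems with a unique solution we also classify the complexity by the number of negative eigenvalues of the symmetric part, and we show that deciding stability under continuous nonlinear perturbations is coC$_=$P-complete. Thus, unless the polynomial hierarchy collapses, no condition in that hierarchy can replace the degree hypothesis in the stability theorem of Kien, Wong, Wong and Yao without losing cases.

*Keywords:* Degree theory; Generalized variational inequality; Linear complementarity problem; Solution stability; Counting complexity

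## 1. Introduction

A degree argument turns a question on the existence or persistence of solutions into the evaluation of an integer. It is therefore natural to ask how hard that integer is to evaluate, and whether a simpler test could do the same work.

Let $K\subset\mathbb R^n$ be closed and convex, and let $F:K\to2^{\mathbb R^n}$ be upper semicontinuous (u.s.c.) with nonempty compact convex values. The generalized variational inequality (GVI) is the inclusion
$$0\in F(x)+N_K(x),\tag{1.1}$$
where $N_K$ is the normal cone. Suppose that $\Omega$ is a bounded open set which meets $K$ and has no solution on its boundary. Kien, Wong, Wong and Yao [16] define $d(F+N_K,\Omega,0)$ as the Brouwer degree of the natural map $x-\Pi_K(x-f_\epsilon(x))$ for small $\epsilon>0$. Here $\Pi_K$ is the metric projection, and $f_\epsilon$ is a continuous map whose graph over $K$ lies within $\epsilon$ of the graph of $F$. The *index* of an isolated solution is the degree on a small ball about it.

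Consider a family $0\in F(\mu,x)+N_{K(\lambda)}(x)$ with Euclidean parameters which reduces to (1.1) at $(\mu_0,\lambda_0)$. We call it *admissible* at a solution $x_0$ if $F$ is lower semicontinuous near $(\mu_0,x_0)$, $K$ is pseudo-Lipschitz around $(\lambda_0,x_0)$, and both have nonempty closed convex values. We call $x_0$ *stable* if, in every admissible family, each neighborhood of $x_0$ contains a solution for all parameters close enough to $(\mu_0,\lambda_0)$.

For $K=\mathbb R^n_+$ and $F(x)=Mx+q$, (1.1) is the linear complementarity problem LCP$(M,q)$, with natural map $\min(x,Mx+q)$. A solution with support $S$ is *nondegenerate* if $x+Mx+q>0$ and $\det M_{SS}\ne0$. If $0$ is the only solution of LCP$(M,0)$, then $M$ is an *$R_0$-matrix*, and $\deg M$ denotes the index of that solution. We use the following known facts.

**Theorem 1.1.**

1. ([16, Theorems 2.1 and 2.2]) *If $F$ is single valued, its degree is that of its natural map. If $(1-t)F_0+tF_1$ gives no solution on $\partial\Omega$ for any $t\in[0,1]$, then $F_0$ and $F_1$ have the same degree.*
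2. ([16, Theorem 3.2]) *An isolated solution of nonzero index is stable.*
3. ([9]) *A nondegenerate solution of LCP$(M,q)$ has index $\operatorname{sgn}\det M_{SS}$, where the empty determinant is $1$. For $q$ outside finitely many hyperplanes, all solutions are nondegenerate. If $M$ is an $R_0$-matrix and all solutions are nondegenerate, their indices add up to $\deg M$.*
4. ([9,17]) *If $A$ is positive definite, not necessarily symmetric, then LCP$(A,p)$ has a unique solution $\xi(p)$. It is Lipschitz in $p$ and is computable in polynomial time from rational data.*

Degree hypotheses have long been used in the stability theory of complementarity problems [13,14]. The degree can be exponentially large [18], and it is still evaluated by homotopies or by the sum in Theorem 1.1(3); see, for instance, [22]. The closest complexity results we know for these problems establish NP- or coNP-hardness: of solvability [8], of local optimality [19], of recognizing matrix classes [26], and of quadratic programming with one negative eigenvalue [21]. Hardness for counting classes is known for the degrees of varieties and of polynomial maps [6,7], for Euler characteristics [6,23], and for the independence polynomial at negative arguments [4]. We know of no earlier determination of the complexity of $\deg M$ or of stability.

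Recall that GapP consists of the differences of two #P functions [12]. The class C$_=$P consists of the zero sets of GapP functions, and coC$_=$P of their complements. The class US consists of the sets on which a #P function equals $1$; unique satisfiability is complete for it [5].

Our aim is to determine these complexities exactly. Let $\nu(M)$ be the number of negative eigenvalues of $M+M^T$, so that $\nu(M)=0$ means monotonicity. For rational $R_0$-matrices we obtain the following classification.

| Class | Degree | Stability of $0$ |
|---|---|---|
| $\nu\le1$ | polynomial time | polynomial time |
| symmetric, $\nu\le2$ | $1-\deg M$ is #P-complete | instability is US-complete |
| $\nu\le r$, for any $r\ge2$ | GapP-complete | coC$_=$P-complete |
| symmetric, $\nu\le r$, for any $r\ge3$ | GapP-complete | coC$_=$P-complete |

When $\nu$ is unrestricted, the same completeness holds for sparse symmetric matrices with $\|M\|\le7$ and $\|x\|\le23\|\min(x,Mx)\|$ for all $x$. So the difficulty does not come from ill conditioning alone.

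Section 2 treats the degree. Section 3 applies the results to solution stability and to the homotopy method.

## 2. Complexity of the degree for GVIs

Input data are rational and written in binary. Unmarked norms are Euclidean or spectral, $\mathbf 1$ is the vector of ones, and $a^+=\max\{a,0\}$. Upper bounds are asserted on inputs for which the degree is defined, and all our reductions produce such inputs.

A function is *complete* for a class if it agrees on its domain with a member of the class, and every member is obtained from it by a polynomial-time change of input, with exactly the same value. By the Cook–Levin theorem, it suffices for GapP-hardness to represent
$$|J_+|-|J_-|,\tag{2.1}$$
where $J_\pm\subset\{0,\dots,2^k-1\}$ are disjoint sets given by Boolean circuits. For #P-hardness we take $J_-=\emptyset$. We often use the fact that a positive finite optimal value of a linear program of size $s$ is at least $2^{-\operatorname{poly}(s)}$.

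A *circuit*, without the word Boolean, computes from $t\in\mathbb R^r$ the gates
$$y_i=\Big(\sum_{j<i}W_{ij}y_j+(Ut)_i+b_i\Big)^+\tag{2.2}$$
and outputs $V^Ty$. Circuits can form affine combinations, maxima and minima. A circuit is *homogeneous* if $b=0$. If a circuit computes $g(t)$, replacing $b$ by $sb$ gives a homogeneous circuit in $(s,t)$ which computes $s\,g(t/s)$ for $s>0$.

We begin with the upper bound. Let $\operatorname{Sgn}$ be the multifunction of [16, Example 2.1], that is, the sign function with $\operatorname{Sgn}(0)=[-1,1]$, applied coordinatewise.

**Theorem 2.1.** *Let $F(x)=Mx+q+P\operatorname{Sgn}(Rx+c)$, let $K$ be a possibly unbounded closed box, and let $\Omega$ be a bounded open box which meets $K$ and has no solution on its boundary. As a function of these data, $d(F+N_K,\Omega,0)$ belongs to GapP.*

**Proof.** Define $g_\delta$ by replacing $\operatorname{Sgn}(z_i)$ in $F$ by the projection of $z_i/\delta$ onto $[-1,1]$. Let $\Phi_\delta$ be its natural map. If $x_k\to x$ in $K$ and $\delta_k,\epsilon_k\to0$, then $g_{\delta_k}(x_k)$ and $f_{\epsilon_k}(x_k)$ are bounded, and their cluster points lie in the convex set $F(x)$. Hence, for small parameters, the segment from $g_\delta$ to $f_\epsilon$ gives no solution on $\partial\Omega$. So $\Phi_\delta$ has the required degree for small $\delta$.

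We next bound how small $\delta$ must be. A zero $x\in\partial\Omega$ of $\Phi_\delta$ gives a vector $u$ with $\|u\|_\infty\le1$ and $0\in Mx+q+Pu+N_K(x)$. With $z=Rx+c$, each $i$ satisfies one of
$$u_i=1,\ z_i\ge0;\qquad u_i=-1,\ z_i\le0;\qquad |z_i|\le\delta.$$
Fix these alternatives, a face of $K$ and a facet of $\overline\Omega$. We obtain a linear system in $(x,u,\delta)$, which by hypothesis has no solution with $\delta=0$. Minimizing $\delta\ge0$ over each such system shows that $\Phi_\delta$ has no zero on $\partial\Omega$ for $0<\delta\le\delta_0=2^{-\operatorname{poly}}$. We may therefore use $\Phi=\Phi_{\delta_0}$, which has a circuit of polynomial size.

For a set $\sigma$ of gates, let $X_\sigma$ be the convex set on which exactly these gates are positive. The sets $X_\sigma$ partition $\mathbb R^n$, and $\Phi(x)=L_\sigma x+a_\sigma$ on $X_\sigma$. For small $\tau>0$, the point $p=(\tau,\dots,\tau^n)$ avoids the images of the singular pieces and of all the boundaries $\partial X_\sigma$. Thus the degree is the sum of $\operatorname{sgn}\det L_\sigma$ over the nonsingular pieces with
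$$L_\sigma^{-1}(p-a_\sigma)\in X_\sigma\cap\Omega.$$
This condition is decided in polynomial time from the lowest nonzero coefficients of polynomials in $\tau$. Hence the sum is a GapP function. □

For a finite simple graph $\Gamma$ with adjacency matrix $A_\Gamma$, put
$$M_\Gamma=2A_\Gamma-I,\qquad \iota(\Gamma)=\sum_{S\text{ independent}}(-1)^{|S|}.$$
We call $\Gamma$ *subcubic* if each vertex has at most three neighbors. In that case $\|M_\Gamma\|\le7$.

**Theorem 2.2.** *For subcubic graphs $\Gamma$ the following assertions hold.*

(a) *$\|x\|\le7\sqrt{10}\,\|\min(x,M_\Gamma x)\|$ for all $x$. In particular, $M_\Gamma$ is an $R_0$-matrix.*

(b) *$\deg M_\Gamma=\iota(\Gamma)$. More generally, let $K=\mathbb R^n_+$, and suppose that $\|z-M_\Gamma x\|\le\|x\|/23$ for all $x\in K$ and $z\in F(x)$. Then $0$ is the only solution of (1.1), and its index is $\iota(\Gamma)$.*

(c) *The function $\Gamma\mapsto\deg M_\Gamma$ is GapP-complete.*

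**Proof.** (a) Put $w=M_\Gamma x$ and $\Phi=\min(x,w)$. Fix $i$, and let $e$ be the maximum of $|\Phi_j|$ over the vertices $j$ at distance at most two from $i$. These vertices satisfy $x_j\ge-e$, and $x_j>e$ implies $|w_j|\le e$.

We claim that $|x_i|\le7e$. We may suppose $x_i>e$. Recall that $x_i=2\sum_{j\sim i}x_j-w_i$. If $x_j\le e$ for all neighbors $j$, the claim follows. If some neighbor has $x_j>e$, then
$$x_i\ge2x_j-5e,\qquad x_j\ge2x_i-5e,$$
so $x_i\le5e$. This proves the claim. A ball of radius two has at most ten vertices, so squaring and summing gives (a).

(b) Let $x$ solve LCP$(M_\Gamma,\mathbf 1)$, with support $S$. For $i\in S$ we have $x_i=1+2\sum_{j\sim i}x_j$. Adjacent $i,j\in S$ would give $x_i>2x_j>4x_i$, which is impossible. So $S$ is independent and $x$ is its indicator vector. Conversely, each such vector is a nondegenerate solution, with $(M_\Gamma)_{SS}=-I$. Theorem 1.1(3) gives the formula.

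A solution for any convex combination of $F$ and $M_\Gamma$ satisfies $\|\min(x,M_\Gamma x)\|\le\|x\|/23$. Since $7\sqrt{10}<23$, it is zero. Now apply Theorem 1.1(1).

(c) Membership follows from (b). For hardness we adapt the reduction of [23], adding a sign and reducing the vertex degrees (compare [3]).

By introducing a variable for each Boolean gate, we obtain a formula in conjunctive normal form whose satisfying assignments correspond bijectively to $J_+\cup J_-$. Number its variables $v_1,\dots,v_m$ so that $v_1$ is true exactly on $J_-$. Build a graph from

- a triangle $\{v_i,\bar v_i,z_i\}$ for each variable;
- a vertex for each clause, joined to the literals of that clause;
- two further adjacent vertices, both joined to $\bar v_1$.

In $\iota$, fix the set $T$ of chosen literal vertices and sum over the other vertices. The vertex $z_i$ contributes the factor $0$ unless $T$ contains $v_i$ or $\bar v_i$, in which case it contributes $1$. Likewise, a clause contributes $1$ if it meets $T$ and $0$ otherwise. The last two vertices contribute $1$ if $\bar v_1\in T$ and $-1$ otherwise. Therefore $\iota=(-1)^m(|J_+|-|J_-|)$.

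If a vertex $v$ has more than three neighbors, replace it by a path $v',a,b,v''$. Join two of its neighbors to $v'$ and the others to $v''$. The total weight of the path is $-1$ if neither end is chosen, $0$ if exactly one is, and $1$ if both are. The weights for omitting and choosing $v$ were $1$ and $-1$. So the replacement only changes the sign of $\iota$.

Repeating it gives a subcubic graph whose size is linear in the length of the formula. If necessary, we correct the sign by adding an isolated edge, which multiplies $\iota$ by $-1$. □

**Example 2.1.** For a triangle, $\deg M_\Gamma=1-3=-2$. For a path on four vertices, $\deg M_\Gamma=1-4+3=0$.

We now turn to problems with few negative eigenvalues. We need four lemmas.

**Lemma 2.1.** *Let $M=A-UV^T$, where $A$ is positive definite and $U,V$ have $r$ columns. With $\xi$ as in Theorem 1.1(4), put*
$$G(t)=t-V^T\xi(q-Ut),\qquad t\in\mathbb R^r.$$
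*Then $t\mapsto\xi(q-Ut)$ is a homeomorphism from the zeros of $G$ onto the solutions of LCP$(M,q)$. It preserves the indices of isolated points.*

**Proof.** The inverse map is $x\mapsto V^Tx$. Near a zero corresponding to a nondegenerate solution with support $S$, the map $G$ is affine, with determinant
$$\det(I-V_S^TA_{SS}^{-1}U_S)=\det M_{SS}/\det A_{SS}.$$
As $\det A_{SS}>0$, the two indices agree. For an arbitrary isolated solution, move $q$ slightly so that all solutions become nondegenerate. By continuity, the nearby solutions correspond to the nearby zeros. Summing their indices gives the assertion. □

The next lemma transfers the classical formula for the index of a gradient (see [1]) to the orthant. We write $\Delta$ for the standard simplex and $\chi$ for the Euler characteristic in singular homology.

**Lemma 2.2.** *Let $M=A-UDU^T$ be an $R_0$-matrix, where $A$ is symmetric positive definite and $D$ is a positive diagonal $r\times r$ matrix. Put*
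$$H(x,t)=x^TAx-2x^TUDt+t^TDt,\qquad\psi(t)=\min_{x\ge0}H(x,t).$$
*Then $h=\psi|_{S^{r-1}}$ is $C^1$, has $0$ as a regular value, and*
$$1-\deg M=\chi\{h<0\}=\chi\{x\in\Delta:x^TMx<0\}.\tag{2.3}$$

Every symmetric matrix has such a representation, with $U=I$ and $D$ large.

**Proof.** The unique minimizer is $\xi(-UDt)$. Hence $\psi$ is $C^1$ and positively homogeneous of degree two, and
$$\nabla\psi(t)=2D\big(t-U^T\xi(-UDt)\big).$$
By Lemma 2.1, $\nabla\psi$ vanishes only at $0$, with index $\deg M$. On the sphere $\nabla\psi(\theta)=2h(\theta)\theta+\nabla h(\theta)$, so $0$ is a regular value of $h$.

For the first equality we may replace $h$ by a $C^1$-close smooth Morse function and extend it homogeneously. This changes neither the index nor the homotopy type of $\{h<0\}$. The gradient of $\psi(t)+\|t\|$ has degree $1$ on small spheres and degree $\deg M$ on large ones. Its zeros are the points $-\theta/(2h(\theta))$, where $\theta$ is a critical point of $h$ with $h(\theta)<0$. The radial direction adds one to the Morse index of $\theta$. The Morse formula for $\chi\{h<0\}$ now gives the first equality.

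Return to the original $\psi$ and consider $\{(x,t):x\ge0,\ H(x,t)<0\}$. The function $H$ is convex in each variable separately. Moving $x$ linearly to $\xi(-UDt)$ deformation retracts this set onto a copy of $\{\psi<0\}$. Moving $t$ linearly to $U^Tx$ deformation retracts it onto a copy of $\{x\ge0:x^TMx<0\}$. This gives the second equality. □

Writing (2.2) as a triangular complementarity problem is a known device; see [2]. We need a positive definite version.

**Lemma 2.3.** *For a circuit (2.2), one can compute in polynomial time a positive diagonal matrix $D$ with*
$$y^TD(I-W)y\ge\tfrac12\,y^TDy\quad\text{for all }y.\tag{2.4}$$
*Suppose that the circuit outputs $t-G(t)\in\mathbb R^r$, and put $M=D(I-W-UV^T)$. Then $\nu(M)\le r$, and the solutions of LCP$(M,-Db)$ are the gate vectors $y(t)$ at the zeros $t$ of $G$. Indices of isolated points are preserved.*

**Proof.** Let there be $n$ gates, let $a=\max\{1,\max|W_{ij}|\}$, and put $D_{ii}=(2na)^{-2i}$. The entries of $D^{1/2}WD^{-1/2}$ have modulus at most $1/(2n)$, which gives (2.4).

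Equation (2.2) is equivalent to $\min(y,(I-W)y-Ut-b)=0$. Thus $y(t)$ solves LCP$(A,-DUt-Db)$ with $A=D(I-W)$, and Lemma 2.1 applies. Finally, $M$ is positive definite on $\ker V^T$, which has codimension at most $r$. □

The last lemma combines bit extraction as in [10] with folding as in [24].

**Lemma 2.4.** *Fix a bounded function $\pi(u,v)$ which is computed by a circuit and vanishes for $|u|\ge1/8$. From a Boolean circuit for $J\subset\{0,\dots,2^k-1\}$, one can construct in polynomial time a circuit for $\sum_{j\in J}\pi(u-j,v)$.*

**Proof.** Let $\Lambda(u)$ be the distance from $u$ to $\{0,\dots,2^k-1\}$. To compute it, apply the folds $u\mapsto c_i-|u-c_i|$, where $c_i=(2^i-1)/2$, for $i=k,\dots,1$, and take the absolute value.

Next put $u_k=u$ and, for $i=k,\dots,1$,
$$\beta_i=\min\{1,(2u_i-2^i+3/2)^+\},\qquad u_{i-1}=u_i-2^{i-1}\beta_i.$$
If $|u-j|\le1/4$ with $j\in\{0,\dots,2^k-1\}$, then the $\beta_i$ are the binary digits of $j$, and $u_0=u-j$. Evaluate the Boolean circuit on the $\beta_i$, using $\min$, $\max$ and $z\mapsto1-z$, and call the result $\beta\in[0,1]$.

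Let $c$ be an integer bound for $|\pi|$, and put $\kappa=c\min\{\beta,(2-8\Lambda(u))^+\}$. Output
$$\max\{-\kappa,\min\{\kappa,\pi(u_0,v)\}\}.$$
If $\Lambda\ge1/4$, this is zero because $\kappa=0$. If $1/8\le\Lambda\le1/4$, it is zero because $\pi(u_0,v)=0$. If $|u-j|\le1/8$, it equals $\pi(u-j,v)$ for $j\in J$ and zero for $j\notin J$. □

**Theorem 2.3.**

(a) *For $R_0$-matrices with $\nu(M)\le1$, the degree lies in $\{-1,0,1\}$ and is computable in polynomial time.*

(b) *For $R_0$-matrices with $\nu(M)\le2$, the degree is GapP-complete.*

(c) *The degree of LCP$(M,q)$ on a given bounded open box is GapP-complete already for $\nu(M)\le1$.*

**Proof.** (a) We start with a preparation valid for every $R_0$-matrix with $\nu(M)\le r$. The minimum of $\|\min(x,Mx)\|_\infty$ on $\|x\|_\infty=1$ is the positive value of a linear program of polynomial size. Hence it exceeds a computable $\epsilon=2^{-\operatorname{poly}}$. By homotopy, $M+\epsilon I$ is an $R_0$-matrix with the same degree as $M$.

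Rational diagonalization of the quadratic form $x^TMx$ gives a matrix $U$ with $r$ columns and a positive diagonal $D$ such that $M+UDU^T$ is positive semidefinite. Zero columns are allowed. Thus
$$M+\epsilon I=A-UDU^T,\qquad A\text{ positive definite}.\tag{2.5}$$
For $r=1$, Lemma 2.1 gives $\deg M=\frac12(\operatorname{sgn}G(1)-\operatorname{sgn}G(-1))$. Both values of $G$ are computable by Theorem 1.1(4).

(b) Membership, here and in (c), follows from Theorem 2.1. Fix piecewise linear curves $\omega_\pm:\mathbb R\to\mathbb R^2\setminus\{0\}$ with rational data which equal $e_1=(1,0)$ for $|u|\ge1/8$ and wind $\pm1$ times around $0$. By Lemma 2.4, the bounded map
$$E(u)=\sum_{j\in J_+}(\omega_+(u-j)-e_1)+\sum_{j\in J_-}(\omega_-(u-j)-e_1)$$
has a circuit of polynomial size. Its homogenization $\widetilde E(s,u)$ equals $sE(u/s)$ for $s>0$, and so vanishes at $s=0$ by continuity. Put
$$G(t)=\widetilde E(t_1^+,t_2)+\big(t_1^++\max\{0,-t_1-t_2,\,t_2-2^kt_1\}\big)e_1.$$

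At nonzero points of the sector $-t_1\le t_2\le2^kt_1$ we have $G(t)=t_1(e_1+E(t_2/t_1))\ne0$. Outside the sector, $G(t)$ is a positive multiple of $e_1$. So $G$ vanishes only at $0$, and its winding number is (2.1). Apply Lemma 2.3 to a homogeneous circuit for $t-G(t)$.

(c) Use Lemma 2.4 to compute
$$G(u)=1-2\sum_{j\in J_+\cup J_-}(1-8|u-j|)^+,\qquad m(u)=\sum_\pm\sum_{j\in J_\pm}\big(1-|16(u-j)\mp1|\big)^+.$$
The zeros of $G$ are $j\pm1/16$ for $j\in J_+\cup J_-$, with indices $\pm1$. The function $m$ equals $1$ at $j+1/16$ for $j\in J_+$ and at $j-1/16$ for $j\in J_-$. It vanishes at the other zeros.

Apply Lemma 2.3 to a circuit for $u-G(u)$ whose last gate is $m(u)$. Compute an integer $\rho$ of polynomial length which exceeds all gate values for $|u|\le2^k$. The degree on $(-\rho,\rho)^{n-1}\times(1/2,3/2)$ is then (2.1). □

For symmetric matrices, which arise in quadratic programming, there is an intermediate level.

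**Theorem 2.4.** *For symmetric $R_0$-matrices the following assertions hold.*

(a) *On the class $\nu(M)\le2$, the function $1-\deg M$ is #P-complete.*

(b) *On the class $\nu(M)\le3$, the function $\deg M$ is GapP-complete.*

**Proof.** *Membership.* Theorem 2.1 covers (b). For (a), use (2.5) with $r=2$ and apply Lemma 2.2. Then $1-\deg M$ is the number of components of $\{\psi<0\}\cap\partial[-1,1]^2$ that are proper arcs. By regularity, $\psi$ changes sign at each endpoint of such an arc.

At each $t$, the function $\psi$ equals one of the quadratic forms
$$\psi_S(t)=t^T(D-DU_S^TA_{SS}^{-1}U_SD)t,$$
whose coefficients have polynomial length. Approaching an endpoint from inside its arc, we see that it is a corner of the square or a root of some $\psi_S$ that does not vanish identically on that side. Distinct endpoints are therefore at least $2^{-\operatorname{poly}}$ apart.

Take a finer dyadic grid on the boundary of the square, still with coordinates of polynomial length. The arcs correspond bijectively to the nodes at which $\psi\ge0$ and at whose counterclockwise successor $\psi<0$. This test takes polynomial time by Theorem 1.1(4). Hence $1-\deg M$ belongs to #P.

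*A construction.* Let a homogeneous circuit on $\mathbb R^r$ have last gate $y_n=g(t)$, and put $Z=\{t\in\Delta:g(t)=0\}$. We construct in polynomial time a symmetric $R_0$-matrix $M$ with
$$\nu(M)\le r,\qquad \deg M=1-\chi(Z).\tag{2.6}$$

Take $D$ from (2.4). In the variables $x=(t,y,w)$, write $z=w-(I-W)y+Ut$ and define a symmetric matrix $M_0$ by
$$x^TM_0x=Q(x)=y^TDw+z^TDz+y_n^2.$$
On the orthant $Q\ge0$. Equality holds exactly when $z=0$, $y$ is the gate vector of $t$, and $g(t)=0$. Hence the zero set of $Q$ in the simplex is homeomorphic to $Z$.

On the subspace $t=0$, (2.4) gives
$$Q\ge\tfrac12y^TDy+y^TDz+z^TDz,$$
so $Q$ is positive definite there. The same holds for $M_\epsilon=M_0-\epsilon\mathbf 1\mathbf 1^T$ when $0<\epsilon\le2^{-\operatorname{poly}}$, and then $\nu(M_\epsilon)\le r$.

A nonzero solution of LCP$(M_\epsilon,0)$, normalized to lie in $\Delta$, satisfies $(M_0x)_S=\epsilon\mathbf 1$ on its support $S$. For each $S$, consider the polytope
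$$\{(x,\lambda):x\in\Delta,\ x_i=0\ (i\notin S),\ (M_0x)_S=\lambda\mathbf 1\}.$$
Any two of its points satisfy $\lambda=x'^TM_0x=\lambda'$. This common value, if positive, is at least $2^{-\operatorname{poly}}$. We can therefore compute $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$, $M_\epsilon$ is an $R_0$-matrix with $\nu\le r$. Its degree is independent of $\epsilon$ in this range.

By (2.3), that degree is $1-\chi\{x\in\Delta:Q(x)<\epsilon\}$. For a nonnegative continuous semialgebraic function on a compact semialgebraic set, sufficiently low sublevel sets have the homotopy type of the zero set [11]. Thus $M=M_{\epsilon_0}$ satisfies (2.6).

*Hardness.* Let $X_-=\{0\}\subset\mathbb R^2$. Let $X_+$ be the boundary of $[-1/16,1/16]^2$ together with its vertical midline. Then $\chi(X_\pm)=\mp1$. The functions
$$\pi_\pm=\big(1-32\operatorname{dist}_\infty(\cdot,X_\pm)\big)^+$$
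satisfy the assumptions of Lemma 2.4 and equal $1$ exactly on $X_\pm$.

For (a), identify the simplex in $\mathbb R^2$ affinely with $[-1,2^k]$. Take $g=1-\sum_{j\in J_+}\pi_-(u-j,0)$, homogenized with $s=\mathbf 1^Tt$. Then $Z$ consists of $|J_+|$ points, and (2.6) gives $1-\deg M=|J_+|$.

For (b), put $J_-'=J_-\cup\{2^k\}$. Identify the simplex in $\mathbb R^3$ with a triangle containing $[-1,2^k+1]\times[-1,1]$, and homogenize
$$g=1-\sum_{j\in J_+}\pi_+(u-j,v)-\sum_{j\in J_-'}\pi_-(u-j,v).$$
The summands have disjoint supports, so $g\ge0$ and $\chi(Z)=1+|J_-|-|J_+|$. By (2.6), $\deg M$ equals (2.1). □

The hardness with good conditioning in Theorem 2.2 cannot be combined with a fixed bound on $\nu$, unless all #P functions are computable in polynomial time.

**Proposition 2.1.** *Fix $r$. Suppose that $\nu(M)\le r$, $\|M\|\le1$, and $\|\min(x,Mx)\|\ge\gamma\|x\|$ for all $x$, with $\gamma\in(0,1]$ given. Then $\deg M$ is computable in time polynomial in the input size and $1/\gamma$.*

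**Proof.** From an approximate spectral decomposition, compute a rational $U$ with $r$ columns such that $UU^T$ is within $\gamma/4$ of the negative part of $(M+M^T)/2$. Then $\|U\|\le2$. The matrix $M'=M+\gamma I/2$ has the same degree as $M$ and satisfies the assumed lower bound with $\gamma/2$. Also $A=M'+UU^T$ satisfies $x^TAx\ge\gamma\|x\|^2/4$.

Hence $\xi$ is $4/\gamma$-Lipschitz, and $G(t)=t-U^T\xi(-Ut)$ is $17/\gamma$-Lipschitz. For $x=\xi(-Ut)$ we have $\min(x,M'x-UG(t))=0$. It follows that $\|x\|\le4\|G(t)\|/\gamma$ and $\|t\|\le9\|G(t)\|/\gamma$.

So $G$ has the same degree as its linear interpolant on a triangulation of $\partial[-1,1]^r$ of mesh at most $\gamma^2/200$. For fixed $r$, polynomially many simplices suffice. We count, with signs, those whose images meet a lexicographically perturbed ray, and apply Lemma 2.1. □

## 3. Applications

In this section $K=\mathbb R^n_+$ and $M$ is an $R_0$-matrix. Put
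$$C=[0,1]^n,\qquad T=\{x\in K:\|x\|_\infty=1\},\qquad T'=C\cap\partial K,$$
so that $\partial C=T\cup T'$. A point $x\in K$ solves the variational inequality of a map $f$ if and only if $\min(x,f(x))=0$.

**Lemma 3.1.** *Let $\Phi(x)=\min(x,Mx)$ and $\Psi_M=\Phi-\tau\mathbf 1$. For small $\tau>0$ the following assertions hold.*

(a) *$\Psi_M$ has no zero on $\partial C$, and its degree on $\operatorname{int}C$ is $\deg M$.*

(b) *If $x_i=0$, then the $i$th coordinate of $\Psi_M(x)$ is negative.*

(c) *If $x\in K$, $\|x\|_\infty\ge1$, and $v$ is a convex combination of $Mx$ and $\Psi_M(x)$, then $0\notin v+N_K(x)$.*

**Proof.** By homogeneity, $\|\Phi(x)\|\ge\gamma\|x\|$ for some $\gamma>0$. Take $\tau<\gamma/\sqrt n$. A zero of $\Psi_M$ satisfies $x\ge\tau\mathbf 1$ and $\|x\|<1$. Excision and homotopy give (a), and (b) is immediate.

In (c) we have $x-\Phi(x)\in K$, while
$$\langle Mx,\Phi(x)\rangle\ge\|\Phi(x)\|^2>0,\qquad\langle\Psi_M(x),\Phi(x)\rangle\ge\|\Phi(x)\|^2-\tau\sqrt n\,\|\Phi(x)\|>0.$$
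Hence $-v\notin N_K(x)$. □

The equivalence in the next theorem is a version of O'Neill's theorem on essential fixed points [20], and we include its proof. The complexity assertions are the new part.

**Theorem 3.1.** *The solution $0$ of LCP$(M,0)$ is stable if and only if $\deg M\ne0$. The same is true if only continuous single-valued perturbations with fixed $K$ are allowed. Moreover:*

(a) *Deciding stability is coC$_=$P-complete for $R_0$-matrices. It remains so for the matrices $M_\Gamma$ of subcubic graphs, for $\nu(M)\le2$, and for symmetric $M$ with $\nu(M)\le3$.*

(b) *For symmetric $M$ with $\nu(M)\le2$, deciding instability is US-complete.*

(c) *For $\nu(M)\le1$, stability is decidable in polynomial time.*

(d) *Under the exponential time hypothesis, stability cannot be decided in time $2^{o(n)}$ for the matrices $M_\Gamma$ of subcubic graphs on $n$ vertices.*

**Proof.** Nonzero degree implies stability by Theorem 1.1(2). Suppose that $\deg M=0$. By Lemma 3.1(a) and Hopf's extension theorem, $\Psi_M|_{\partial C}$ extends to a continuous map $f$ on $C$ without zeros. On $K\setminus C$ put
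$$f(x)=(1-\theta)\Psi_M(x)+\theta Mx,\qquad\theta=\min\{1,\|x\|_\infty-1\}.$$
The variational inequality of $f$ has no solution. Indeed, Lemma 3.1(b) excludes $T'$, and Lemma 3.1(c) excludes $K\setminus C$. At the remaining points $N_K(x)=\{0\}$ and $f(x)\ne0$.

The map $p(x)=f(\Pi_Kx)-M\Pi_Kx$ is bounded and continuous. Hence
$$F(\mu,x)=Mx+|\mu|\,p(x/|\mu|)\quad(\mu\ne0),\qquad F(0,x)=Mx,$$
is a continuous family. On $K$ it equals $|\mu|f(x/|\mu|)$ for $\mu\ne0$, so it has no solution for such $\mu$. Thus $0$ is unstable.

Assertions (a)–(c) now follow from Theorems 2.1–2.4. For (d), apply the construction of Theorem 2.2(c) to a 3-CNF formula, omitting the two sign vertices. The graph has linear size, and $|\deg M_\Gamma|$ is the number of satisfying assignments. The sparsification lemma [15] gives the conclusion. □

The destabilizing perturbations are nonlinear, as the stability theorem of [16] allows. We make no claim about stability under changes of $M$ and $q$ alone.

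**Corollary 3.1.** *Let $\mathcal C$ be a set of rational matrices such that, for every subcubic graph $\Gamma$,*
$$\deg M_\Gamma\ne0\ \Longrightarrow\ M_\Gamma\in\mathcal C\ \Longrightarrow\ 0\text{ is a stable solution of LCP}(M_\Gamma,0).$$
*If $\mathcal C$ belongs to the polynomial hierarchy PH, then PH collapses.*

**Proof.** By Theorem 3.1, $\mathcal C$ is coC$_=$P-hard. So $\mathcal C\in\Sigma_k^p$ implies coC$_=$P $\subset\Sigma_k^p$. Toda's theorem [25] gives $\mathrm{PH}\subset\mathrm P^{\#\mathrm P}$. The answers of a #P oracle can be guessed and then checked by C$_=$P queries. Hence $\mathrm{PH}\subset\Sigma_{k+1}^p$. □

Copositivity, semimonotonicity and the $P_0$ property all belong to coNP. Unless PH collapses, no test built from such conditions, with a bounded number of quantifier alternations over data of polynomial length, can be sufficient for stability and also cover every case of [16, Theorem 3.2].

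Finally, we consider the usual way of showing that a degree equals one, namely deformation to the identity, as in the existence theorem of [16]. A *chain* for $M$ is a sequence of circuits $f_0,\dots,f_\ell:\mathbb R^n\to\mathbb R^n$, with $f_0(x)=Mx$ and $f_\ell(x)=x$, such that no convex combination of two consecutive maps gives a solution on $T$. Each step is one application of Theorem 1.1(1) on $(-1,1)^n$.

**Theorem 3.2.** *An $R_0$-matrix has a chain if and only if its degree is one. Unless PH collapses, the least total bit length of a chain is not bounded by a polynomial in $n$, even for the degree-one matrices $M_\Gamma$ of subcubic graphs.*

**Proof.** A chain gives $\deg M=1$ by Theorem 1.1(1). Conversely, let $\deg M=1$. By Lemma 3.1(c), the segments from $Mx$ to $\Psi_M$ and from $x$ to $\Psi_I$ give no solution on $T$.

By Lemma 3.1(b), the linear homotopy from $\Psi_M$ to $\Psi_I$ has neither zeros nor solutions on $T'$. Both maps have degree one on $\partial C$. Consequently the homotopy has degree zero on the boundary of the disc $T\times[0,1]$. Hopf's theorem extends these boundary values over the disc without zeros. Since $T\setminus T'\subset\operatorname{int}K$, we obtain a homotopy from $Mx$ to $x$ with no solution on $T$.

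By compactness, this property survives small uniform perturbations. Sampling the homotopy finely and approximating the intermediate maps by circuits gives a chain.

We next show that failure of a proposed step is an NP property. Guess the activation patterns of its two circuits, a facet of $T$, and the complementarity alternatives. A solution is then described by a system $B(t)x\le b(t)$ which includes $x\in C$ and whose coefficients are affine in $t\in[0,1]$. If the system is feasible for some $t$, it has a vertex. Guess $n$ rows defining that vertex. By Cramer's rule, what remains is a system of sign conditions on univariate polynomials in $t$ of polynomial degree and length. This is decidable in polynomial time.

If chains of polynomial length always existed, we could guess the intermediate circuits and verify the steps in coNP. The condition $\deg M_\Gamma=1$ would then belong to $\Sigma_2^p$. It is C$_=$P-hard by Theorem 2.2(c), because GapP is closed under adding $1$. As in Corollary 3.1, PH would collapse. □
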